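\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\I}{{\rm I}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Least Squares with Distribution-Guided Scores for Ranks:\\
An Elementary Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note concerns the D-rank estimator of \citet{Kim}, which estimates the correlation between a response and a covariate from partially observed ranks of the covariate. Their main theorem asserts asymptotic normality. Its proof uses a Skorokhod embedding and a quoted limit theorem for linear combinations of order statistics. We give a self-contained proof that reduces the estimator to a sum of independent and identically distributed variables. It rests on two facts: the score is the conditional mean of the covariate given its rank, and moving one observation changes the statistic by an explicit integral. The theorem is false as printed, so we prove a corrected statement. The published variance belongs to the estimator that uses the true mean and variance of the response, and we derive the correct variance when these are estimated. We add two conditions and show by counterexamples that neither can be omitted. Consistency and the asymptotic optimality of the D-rank need only finite variances.
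\end{abstract}

\section{Introduction}

The problem studied here arose from an Internet stock message board that lists each day's 30 most discussed stocks. To measure how investors' attention is related to returns, \citet{Kim} regress the response on a score of the observed rank. Their score, the D-rank, is the expected order statistic of the standardized covariate. They show that it asymptotically maximizes the correlation with the response (their Theorem 1). Their main result (their Theorem 2) states that the least-squares estimator of the correlation is asymptotically normal.

The estimator is a linear combination of concomitants of order statistics. Such statistics are usually handled by (i) proving a limit theorem for the error part, conditionally on the covariates, (ii) quoting a limit theorem for the remaining linear combination of order statistics, and (iii) combining the two limits. For (i), \citet{Kim} follow \citet{Bhat} and embed the partial sums in a Brownian motion, and for (ii) they quote \citet[Theorem 11.4]{DN}. We know of no later proof for their estimator. For other weights, \citet{GZ}, following \citet{Yang}, verify a conditional Lindeberg condition in (i) and use the theorem of \citet{Shorack} in (ii), under smoothness and growth conditions on the weights. Both treatments leave the hardest part, (ii), to the literature.

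In this note, we approximate both parts directly, in mean square, by sums of independent and identically distributed (IID) variables. The classical central limit theorem then finishes the proof. We use no embedding, no conditional or functional limit theorem, and no quoted limit theorem for linear combinations of order statistics.

The ingredients have clear precedents. The convergence of expected order statistics goes back to \citet{Hoeffding}. Viewing such scores as conditional expectations that converge in mean square is standard for rank tests \citep[Chapter V]{HS}, and \citet{Stigler} studied linear combinations of order statistics by projection. The closest work is that of \citet{BL}, from whom we take the idea of applying the inequality of \citet{ES} to a statistic minus its linear approximation. They use it for empirical transportation costs. For the quadratic cost on the line, \citet{BGL} obtain normality from fourth moments and a continuous quantile function. Our contribution is to show that, for truncated D-rank scores, the conditional expectation supplies the integrability that this method needs, and to correct the limit theorem.

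The rest of the note is arranged as follows. Section 2 introduces the scores and states their optimality. Section 3 states the limit theorem, explains why the published version must be changed, and treats an estimator that uses the unranked responses. Section 4 compares the two variance formulas with published simulations, and Section 5 concludes. The main proofs are in the Appendix.

\section{Distribution-Guided Scores}

Let $(X_i,\epsilon_i)$, $i=1,2,\ldots$, be IID, where $\epsilon_i$ is independent of $X_i$ and has mean $0$ and variance $\sigma_\epsilon^2$. The model is
\[
Y_i=\mu_Y+\rho\sigma_Y\frac{X_i-\mu_X}{\sigma_X}+\epsilon_i,
\qquad 0<\sigma_X,\sigma_Y<\infty ,
\]
with $\rho={\rm corr}(X,Y)$. Ranks do not depend on location and scale, so we take $\mu_X=0$ and $\sigma_X=1$. We write
\[
W_i=(Y_i-\mu_Y)/\sigma_Y=\rho X_i+e_i,\qquad e_i=\epsilon_i/\sigma_Y,\qquad \var(e_i)=1-\rho^2 .
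\]
We may assume that $X_i=Q(U_i)$, where $Q$ is the quantile function of $X$ and the $U_i$ are IID uniform on $(0,1)$ and independent of the errors. Let $R_i$ be the rank of $U_i$ among $U_1,\ldots,U_n$. It is the rank of $X_i$, with any ties broken at random. The observation of rank $r$ is denoted by $(X_{(r:n)},Y_{[r:n]})$.

As in \citet{Kim}, the location-scale family of the covariate is assumed to be correctly specified, so the D-rank is
\[
\alpha_r=\alpha_{(r:n)}=\E X_{(r:n)},\qquad r=1,\ldots,n.
\]
For a non-constant score function $S_n$ on $\{1,\ldots,n\}$, let $C_n(S_n)$ be the sample correlation of the pairs $(S_n(r),Y_{[r:n]})$.

\begin{theorem}\label{thm:opt}
For the D-rank, $C_n(\alpha)\to\rho$ in probability. For every sequence of non-constant score functions, increasing or not, $|C_n(S_n)|\le|\rho|+o_p(1)$.
\end{theorem}
\noindent Theorem \ref{thm:opt} is proved in Appendix A.2.

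Thus the D-rank maximizes the limiting correlation when $\rho\ge0$, which is Theorem 1 of \citet{Kim}. When $\rho<0$, it maximizes the absolute value.

\section{Simple Linear Regression}

We now fix $s\in(0,1]$ and suppose that only the ranks up to $m=[ns]$ are observed. To treat the largest ranks instead, replace $X$ by $-X$.

\subsection{Least-Squares Estimator}

Put $a_r=\alpha_r\I(r\le m)$ and $T_n=\sum_{r=1}^n a_rX_{(r:n)}$, and define
\[
\Phi_n=\frac1n\sum_{r=1}^n a_r^2,\qquad
M_n=\frac1n\sum_{r=1}^n a_r,\qquad
\Psi_n^{\rm I}=\sigma_\epsilon^2\Phi_n,\qquad
\Psi_n^{\rm II}=\frac1n\var(T_n).
\]
Limits carry the subscript $\infty$. The quantities $\Phi_n$, $\Psi_n^{\rm I}$ and $\Psi_n^{\rm II}$ are those of \citet{Kim}.\footnote{Their $\sigma^2_{(r:n)}$ is the conditional variance of $Y_{[r:n]}$ given $X_{(r:n)}$, which is $\sigma_\epsilon^2$. Their display for $\Psi_n^{\rm II}$ squares the covariances of the order statistics. We read this as a misprint, since their proof uses $\Psi_\infty^{\rm II}$ as the limiting variance of $T_n/\sqrt n$.}
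Let $\widehat\mu_Y$ and $\widehat\sigma_Y^2$ be the empirical mean and variance of all $n$ responses. The least-squares estimator, and its version with known $\mu_Y$ and $\sigma_Y$, are
\[
\widehat\rho=\frac{\sum_{r=1}^n a_r(Y_{[r:n]}-\widehat\mu_Y)}{\widehat\sigma_Y\, n\Phi_n},
\qquad
\widetilde\rho=\frac{\sum_{r=1}^n a_r(Y_{[r:n]}-\mu_Y)}{\sigma_Y\, n\Phi_n}.
\]
Their limits are described by the functions
\[
J(u)=Q(u)\I(u\le s),\qquad H(u)=\tfrac12\, Q\big(\min(u,s)\big)^2,\qquad 0<u<1 .
\]
We write $J_i=J(U_i)$ and $H_i=H(U_i)$, and omit the subscript for a generic observation. Consider the following conditions.
\begin{itemize}
\item[(A)] $\Psi_n^{\rm II}$ has a finite limit.
\item[(B)] $Q$ is continuous at every $u\in(0,1)$ with $u\le s$.
\end{itemize}
Condition (A) is assumed by \citet{Kim}. Condition (B) is not in their theorem. It holds whenever the support of $X$ is an interval, as in all of their examples.

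\begin{theorem}\label{thm:main}
We have $\Phi_\infty=\E J^2>0$ and $M_\infty=\E J$, and both $\widetilde\rho$ and $\widehat\rho$ converge to $\rho$ in probability. Under {\rm (B)}, condition {\rm (A)} is equivalent to $\E H^2<\infty$, and then $\Psi_\infty^{\rm II}=\var(H)$.

Suppose that $\rho=0$, or that {\rm (A)} and {\rm (B)} hold.
\begin{itemize}
\item[\rm (i)] The limiting distribution of $\sqrt n(\widetilde\rho-\rho)$ is normal with mean $0$ and variance
\begin{equation}\label{eq:v0}
\big\{\Psi_\infty^{\rm I}/\sigma_Y^2+\rho^2\Psi_\infty^{\rm II}\big\}\big/\Phi_\infty^2 .
\end{equation}
\item[\rm (ii)] If $\rho=0$ or $\E Y^4<\infty$, the limiting distribution of $\sqrt n(\widehat\rho-\rho)$ is normal with mean $0$ and variance
\begin{equation}\label{eq:v1}
\var\Big(Je+\rho H-M_\infty W-\tfrac12\rho\,\Phi_\infty W^2\Big)\Big/\Phi_\infty^2 .
\end{equation}
\end{itemize}
When $\rho=0$, the terms with a factor $\rho$ are omitted.
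\end{theorem}
\noindent Theorem \ref{thm:main} is proved in Appendix A.1.

We make two remarks on the variance (\ref{eq:v1}). First, when $\rho=0$, it equals $(\Phi_\infty-M_\infty^2)/\Phi_\infty^2$, whereas (\ref{eq:v0}) equals $1/\Phi_\infty$. Since $M_\infty<0$ for every $s<1$, a test of $\rho=0$ based on $\widehat\rho$ and (\ref{eq:v0}) is asymptotically conservative. Second, when $s=1$, it equals $\var\{XW-\rho(X^2+W^2)/2\}$. This is the asymptotic variance of the ordinary sample correlation computed from the unobserved $X_i$.

\subsection{Comparison with the Published Statement}

Theorem 2 of \citet{Kim} claims the variance (\ref{eq:v0}) for $\widehat\rho$, and assumes neither (B) nor $\E Y^4<\infty$. Three examples show that each of our changes is needed. They are not used in the proofs.

\medskip\noindent\emph{The variance.}
Let $X$ be uniform, $Y$ standard normal, $\rho=0$ and $s=1/2$. Then
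\[
\sqrt n\,\widehat\sigma_Y\Phi_n\widehat\rho=n^{-1/2}\sum_{r=1}^n(a_r-M_n)Y_{[r:n]}
\]
is exactly $N(0,\Phi_n-M_n^2)$. Here $\Phi_\infty=1/2$ and $M_\infty^2=3/16$. The asymptotic variance of $\sqrt n\,\widehat\rho$ is therefore $5/4$, while (\ref{eq:v0}) gives $2$. The published proof discards $\widehat\mu_Y-\mu_Y$ and $\widehat\sigma_Y-\sigma_Y$ because they tend to $0$, but they enter the statistic multiplied by $\sqrt n$.

\medskip\noindent\emph{The fourth moment.}
Let $X$ be uniform, $\rho\ne0$, and $P(|\epsilon|>t)\sim ct^{-3}$ with $c>0$. Then $W^2$ has tail index $3/2$, and $n^{1/3}(\widehat\sigma_Y^2-\sigma_Y^2)$ has a non-degenerate stable limit \citep[Section XVII.5]{Feller}. By part (i) and identity (\ref{eq:plug}) below, $\sqrt n(\widehat\rho-\rho)$ is not bounded in probability.

\medskip\noindent\emph{Condition (B).}
Let $Q(u)=Q_0(u)+b\,\I(u>1/2)$, where $b>0$ and $Q_0$ is affine and increasing with $Q_0(1/2)=-b/2$. Thus $X$ is uniform on two separated intervals. Take $s=1/2$, $\rho\neq0$ and normal errors. Let $K=\#\{i\le n:U_i\le1/2\}$ and $Z_n=(2K-n)/\sqrt n$, and let $Z$ be standard normal. Then
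\[
T_n=\sum_{r=1}^n a_rQ_0(U_{(r:n)})+b\sum_{K<r\le m}\alpha_r,
\qquad
\alpha_r=Q_0\Big(\frac r{n+1}\Big)+b\,P(K<r).
\]
Step 2 of Appendix A.1, with $dQ_0$ in place of $dQ$, shows that the first term differs from $\sum_iH_i$ by a variable of variance $o(n)$. By the normal approximation to $K$, which is uniform in $r$, the second term divided by $\sqrt n$ is a Riemann sum equal to $f(Z_n)+o(1)(1+|Z_n|)$, where
\[
f(z)=\frac{b^2}{2}\int_{\min(z,0)}^0\big\{P(Z<t)-\tfrac12\big\}\,dt .
\]
These normalized IID sums converge jointly and have bounded fourth moments, so (A) holds. By (\ref{eq:dec}) and (\ref{eq:plug}), each estimator has a limit of the form $(\rho/\Phi_\infty)\{f(Z)+cZ\}+N$, with $N$ normal and independent of $Z$. If this were normal, dividing characteristic functions would show that $f(Z)+cZ$ is normal. However, $f(z)+cz$ is concave and not affine, so it is either bounded above and non-constant, or monotone and not affine. In neither case can it map $Z$ to a normal variable.

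\subsection{An Estimator with Unranked Observations}

For $s<1$, \citet{Kim} also consider giving each unranked response the average of the unused scores. This amounts to taking
\begin{equation}\label{eq:mod}
a_r=\alpha_r\quad(r\le m),\qquad a_r=\overline\alpha=\frac1{n-m}\sum_{t>m}\alpha_t\quad(r>m)
\end{equation}
in the definitions of Section 3.1. The corrected form of their Theorem 4 is as follows.

\begin{theorem}
Let $c=(1-s)^{-1}\int_s^1Q(u)\,du$. Theorem \ref{thm:main} holds for the weights {\rm(\ref{eq:mod})} if $J(u)$ is replaced by $J(u)+c\,\I(u>s)$ and $H(u)$ by $H(u)+c\,\{Q(u)-Q(s)\}^+$. In this case $M_\infty=0$.
\end{theorem}
\begin{proof}
We have $\sum_r\alpha_r=0$, and $n^{-1}\sum_{r\le m}\alpha_r\to\int_0^sQ(u)\,du$ by Theorem \ref{thm:main}. Hence $\overline\alpha\to c$. The new weights therefore converge to the new $J$, and the bounds on $|a_r|$ in Appendix A.1 change only by an additive constant. The identities $\sum_ra_r\alpha_r=\sum_ra_r^2$, $\E(JX)=\E J^2$ and, under (B), $dH=J\,dQ$ remain true. The term added to $H$ is square integrable. With these changes, the same proof applies.
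\end{proof}

\section{Numerical Study}

The simulations of \citet{Kim} give an independent check of the correction. We use their setting with a uniform covariate, normal errors and the largest observed fraction, $n=500$ and $m=100$. Here $\Phi_\infty=0.392$, $M_\infty^2=0.0768$ and $\var(H)=0.0464$. Table 1 shows that their reported mean square errors agree with (\ref{eq:v1}) and lie well below (\ref{eq:v0}).

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\rho$ & 0 & 0.3 & 0.5 & 0.7\\ \hline
Reported mean square error of $\widehat\rho$ & 0.0040 & 0.0037 & 0.0028 & 0.0017\\
Variance (\ref{eq:v1}) divided by $n$ & 0.0041 & 0.0035 & 0.0027 & 0.0017\\
Variance (\ref{eq:v0}) divided by $n$ & 0.0051 & 0.0047 & 0.0040 & 0.0029\\ \hline
\end{tabular}
\caption{The reported values are from Table 1 of \citet{Kim}, with correctly specified scores and 1000 replications.}
\end{table}

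\section{Conclusion}

We have reduced the D-rank estimator to an IID sum by an elementary argument. The expansion gives the published variance when the mean and variance of the response are known, and shows how it changes when they are estimated.

It also makes condition (A) explicit. Under (B), it amounts to a finite fourth moment in each tail of $X$ whose ranks are observed. It therefore fails for the power-law score with exponent $2.3$ used in the data analysis of \citet{Kim}. Consistency and the limit under $\rho=0$ do not require (A), and they remain valid for that score.

\section*{Appendix}

\subsection*{A.1 Proof of Theorem \ref{thm:main}}

We write $x^-=\max(-x,0)$, and UI stands for ``uniformly integrable''.

\medskip\noindent\textbf{Step 1: the scores.}
If $r/n\to u\in(0,1)$ and $Q$ is continuous at $u$, then
\begin{equation}\label{eq:quant}
\alpha_{(r:n)}\to Q(u).
\end{equation}
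Indeed, $X_{(r:n)}=Q(U_{(r:n)})\to Q(u)$ almost surely by the Glivenko--Cantelli theorem. The sequence is bounded in $L^2$ because $\min(r,n+1-r)X_{(r:n)}^2\le\sum_iX_i^2$, so the means converge.

Ranks and order statistics are independent, and hence
\begin{equation}\label{eq:cond}
\alpha_{R_1}=\E(X_1\mid R_1).
\end{equation}
By Jensen's inequality, $a_{R_1}^2\le\alpha_{R_1}^2\le\E(X_1^2\mid R_1)$, and conditional expectations of a fixed integrable variable are UI. Almost surely, $R_1/n\to U_1\ne s$ and $Q$ is continuous at $U_1$. Thus (\ref{eq:quant}) gives
\begin{equation}\label{eq:score}
\alpha_{R_1}\to X_1\quad\mbox{and}\quad a_{R_1}\to J_1\qquad\mbox{almost surely and in }L^2 .
\end{equation}
It follows that $M_n=\E a_{R_1}\to\E J$ and $\Phi_n=\E a_{R_1}^2\to\E J^2$. The last limit is positive because $Q<0$ near $0$. By the Cauchy--Schwarz inequality, (\ref{eq:score}) and the law of large numbers,
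\[
\Phi_n\widetilde\rho=\frac1n\sum_{i=1}^na_{R_i}W_i=\frac1n\sum_{i=1}^nJ_iW_i+o_p(1)=\rho\,\Phi_\infty+o_p(1).
\]
Put $\widehat\tau=\widehat\sigma_Y/\sigma_Y$ and $\overline W=n^{-1}\sum_iW_i$. The definitions give
\begin{equation}\label{eq:plug}
\widehat\tau\,(\widehat\rho-\rho)=(\widetilde\rho-\rho)-\frac{M_n}{\Phi_n}\overline W-\rho\,(\widehat\tau-1).
\end{equation}
Since $\widehat\tau\to1$ and $\overline W\to0$, both estimators are consistent.

\medskip\noindent\textbf{Step 2: the order statistics.}
Assume (B). We show that (A) implies $\E H^2<\infty$, and that $\E H^2<\infty$ implies
\begin{equation}\label{eq:lin}
\var\Big(T_n-\sum_{i=1}^nH_i\Big)=o(n).
\end{equation}
In turn, (\ref{eq:lin}) implies (A) with $\Psi_\infty^{\rm II}=\var(H)$.

Let $U_0$ be a further independent uniform variable, and put $X_0=Q(U_0)$. For a square-integrable symmetric function $G$ of $U_1,\ldots,U_n$, let $D=G(U_1,U_2,\ldots,U_n)-G(U_0,U_2,\ldots,U_n)$. By symmetry, the $k$th martingale difference of $G$ has the same distribution as $\E(D\mid U_1,\ldots,U_k)$. Summing the second moments and using Jensen's inequality, we obtain
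\begin{equation}\label{eq:ES}
\E\big\{\E(D\mid U_1)^2\big\}\le\frac1n\var(G)\le\E D^2 .
\end{equation}
These are the projection bound and, up to a factor $2$, the Efron--Stein inequality.

Let $D_n$ be this difference for $G=T_n$. When $U_1$ is placed at $u$, its rank is $r(u)=1+\#\{2\le j\le n:U_j<u\}$. Between consecutive $U_j$, the statistic $T_n$ equals $a_{r(u)}Q(u)$ plus a constant. It does not jump when $u$ crosses a $U_j$, since $Q$ is almost surely continuous there. Therefore
\[
D_n=\int_{U_0}^{U_1}a_{r(u)}\,dQ(u).
\]
Put $A_k=\alpha_{r(U_k)}$ for $k=0,1$. Then $A_1=\alpha_{R_1}$, and (\ref{eq:cond}) and (\ref{eq:score}) apply equally to $A_0$ and $X_0$. Because $\alpha_r$ is non-decreasing in $r$, the integrand is at most $|A_0|+|A_1|$ in absolute value, and
\begin{equation}\label{eq:dom}
|D_n|\le|X_1-X_0|\,\big(|A_0|+|A_1|\big).
\end{equation}
Almost surely, $|A_0|+|A_1|$ is bounded in $n$, and $r(u)/n\to u$ for all $u$. By (B) and (\ref{eq:quant}), the integrand then tends to $J(u)$ for every $u\ne s$. Also by (B), the point $s$ has no $dQ$-mass and $dH=J\,dQ$. Bounded convergence gives
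\begin{equation}\label{eq:as}
D_n\to H_1-H_0\qquad\mbox{almost surely.}
\end{equation}

It remains to take expectations. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ui}
\xi\eta_n\mbox{ is UI whenever $\xi\in L^2$ and $\eta_n$ is bounded in $L^2$.}
\end{equation}
So (\ref{eq:dom}) shows that (\ref{eq:as}) holds in $L^1$, and hence $\E(D_n\mid U_1)\to H_1-\E H$ in $L^1$. Under (A), Fatou's lemma along a subsequence and the lower bound in (\ref{eq:ES}) give $\var(H)\le\Psi_\infty^{\rm II}<\infty$.

Now suppose that $\E H^2<\infty$. We claim that $D_n^2$ is UI.

If $s=1$, then $\E X^4<\infty$. By (\ref{eq:cond}), $A_0$ and $A_1$ are bounded in $L^4$, and the claim follows from (\ref{eq:dom}) and (\ref{eq:ui}).

If $s<1$, then $\E(X^-)^4<\infty$, so $A_0^-$ is bounded in $L^4$ by (\ref{eq:cond}). Since $\alpha_m\to Q(s)$, there is a constant $C$ such that $|a_r|\le\alpha_r^-+C$ for all $r$ and $n$. By symmetry it suffices to consider the event $\{U_0<U_1\}$, on which
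\[
|D_n|\le X_0^-\,(A_0^-+C)+|X_1|\,(A_0^-+C).
\]
The square of the first term is UI by (\ref{eq:ui}). The second term converges in $L^2$, because $A_0\to X_0$ in $L^2$ and $X_1$ is independent of $(A_0,X_0)$. This proves the claim.

Hence (\ref{eq:as}) holds in $L^2$. The upper bound in (\ref{eq:ES}), applied to $G=T_n-\sum_iH_i$, now gives (\ref{eq:lin}).

\medskip\noindent\textbf{Step 3: the central limit theorem.}
Since $\E T_n=\sum_ra_r\alpha_r=n\Phi_n$, we have the identity
\begin{equation}\label{eq:dec}
\sqrt n\,\Phi_n(\widetilde\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^na_{R_i}e_i+\rho\,\frac{T_n-\E T_n}{\sqrt n}.
\end{equation}
The $e_i$ are centered and independent of one another and of the $U_i$. Replacing $a_{R_i}$ by $J_i$ thus causes a mean square error of $(1-\rho^2)\E(a_{R_1}-J_1)^2$, which tends to $0$ by (\ref{eq:score}). Using (\ref{eq:lin}) if $\rho\ne0$, we obtain
\begin{equation}\label{eq:iid}
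\sqrt n\,\Phi_n(\widetilde\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^n\big\{J_ie_i+\rho(H_i-\E H)\big\}+o_p(1).
\end{equation}
The summands are IID with mean $0$ and variance
\[
(1-\rho^2)\Phi_\infty+\rho^2\var(H)=\Psi_\infty^{\rm I}/\sigma_Y^2+\rho^2\Psi_\infty^{\rm II},
\]
and (i) follows from the central limit theorem.

If $\E Y^4<\infty$, then $\widehat\tau^2=n^{-1}\sum_iW_i^2-\overline W^2$ gives
\[
\sqrt n(\widehat\tau-1)=\frac1{2\sqrt n}\sum_{i=1}^n(W_i^2-1)+o_p(1).
\]
If $\rho=0$, the last term of (\ref{eq:plug}) is absent and this expansion is not needed. In either case, (\ref{eq:plug}) and (\ref{eq:iid}) yield
\[
\sqrt n\,\Phi_\infty(\widehat\rho-\rho)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{J_ie_i+\rho(H_i-\E H)-M_\infty W_i-\tfrac12\rho\,\Phi_\infty(W_i^2-1)\Big\}+o_p(1),
\]
and (ii) follows in the same way. \qed

\subsection*{A.2 Proof of Theorem \ref{thm:opt}}

Take $s=1$. Since $\sum_r\alpha_r=0$, we have $C_n(\alpha)=\Phi_n^{1/2}\widehat\rho$, which tends to $\rho$ in probability by Step 1.

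For a general score function, we may rescale so that $\sum_rS_n(r)=0$ and $\sum_rS_n(r)^2=n$. Then
\[
\widehat\tau\,C_n(S_n)=\frac\rho n\sum_{i=1}^nS_n(R_i)X_i+\frac1n\sum_{i=1}^nS_n(R_i)e_i .
\]
By the Cauchy--Schwarz inequality, the first term is at most $|\rho|\,(n^{-1}\sum_iX_i^2)^{1/2}=|\rho|+o_p(1)$ in absolute value. The second has mean $0$ and variance $(1-\rho^2)/n$. Since $\widehat\tau\to1$, the result follows. \qed

\end{document}
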